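# Gradient Descent Optimizes Normalization-Free ResNets Beyond the Stability Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ling, Lin and Lin give a linear convergence guarantee for gradient descent (GD) on normalization-free residual networks (N-F ResNets), with step size $O(n^{-2})$ on $n$ samples. Analyses that keep the tangent kernel nearly constant can at best raise the step size to $2/\Lambda$, where $\Lambda=\Theta(n)$ is the top eigenvalue of the initial kernel. We pass this threshold for sufficiently deep N-F ResNets, without requiring more width. First, on any non-parallel inputs, GD converges linearly to zero loss for constant step sizes up to an explicit limit between $2/\Lambda$ and $4/\Lambda$. For softplus the limit exceeds $3.1/\Lambda$ on every dataset, and for nearly orthogonal inputs it approaches $4/\Lambda$. Second, a warm-up of polylogarithmic length removes the top eigenvalue caused by the mean activation. On nearly orthogonal inputs, GD then converges with a constant step size $n/\mathrm{polylog}(n)$ times the threshold. Both results come from the trainable gains, which move by order one and center the hidden features.**

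## I. Introduction

An N-F ResNet replaces normalization by one trainable scalar, or gain, on each residual branch. We study the model of Zhang et al. [1]:

$$
\begin{aligned}
x^{(1)}&=\sqrt{c_\sigma/m}\,\sigma(\mathbf W^{(1)}x),\\
x^{(h)}&=x^{(h-1)}+\frac{\alpha_h}{H\sqrt m}\sigma(\mathbf W^{(h)}x^{(h-1)}),\quad 2\le h\le H,\\
f(x,\theta)&=a^\top x^{(H)} .
\end{aligned}\tag{1}
$$

Here $m$ is the width, $H$ is the depth, and $c_\sigma=1/E\sigma(Z)^2$ with $Z\sim\mathcal N(0,1)$. All of $\theta=(\{\mathbf W^{(h)}\},a,\{\alpha_h\})$ is trained.

Theorem 1 of [1] states that the loss contracts by $1-\eta\lambda_0/2$ per step when $\eta=O(\lambda_0H^2/n^2)$. The number $\lambda_0$ is the least eigenvalue of the limiting Gram matrix of the last residual block, and $\lambda_0=O(H^{-2})$. That theorem therefore uses $\eta=O(n^{-2})$ and needs $m=\Omega(n^2H^4)$.

Its method keeps the Gram matrix near its initial value. No refinement of this method can reach $\eta>2/\Lambda$, because GD on the linearized network is then unstable. We instead follow the Gram matrix through a change comparable to its own norm.

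Our contributions are the following.

- We prove global convergence for constant step sizes $\eta<4/\|\mathbf K+\mathbf K_c\|$, where $\mathbf K$ is the initial kernel and $\mathbf K_c$ is its centered version (Theorem 1).
- We prove that a short warm-up reaches a constant step size of order $1/\|\mathbf K_c\|$, up to logarithms, with an explicit linear rate (Theorem 2).
- We show that a deep N-F ResNet is close in $C^2$ to an explicit nonlinear model on a region containing the whole trajectory (Lemma 1).

Width $m=H^4$ suffices for both theorems. They need depth $H=\tilde\Omega((n/\lambda_{\min}(\mathbf K_c))^3)$ and an activation with positive mean. We do not improve [1] for shallower networks or for tanh.

## II. Related Work

### A. N-F ResNets

Trainable branch multipliers appear in Fixup [2], SkipInit [3] and ReZero [4]. Brock et al. [5] identified the mean shift of activations as an obstacle to training without normalization. Karakida et al. [6] showed that subtracting the mean in the last layer removes an outlying eigenvalue of the Fisher information. Our results show that large steps make the gains carry out a similar centering.

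### B. Theoretical analysis of neural networks

Global convergence for wide ResNets was proved in [7], [8]. Gulcu [9] and Marion et al. [10] obtain linear width in related settings. These works use gradient flow or small steps. Lee et al. [11] treat wide networks for $\eta<2/(\lambda_{\min}+\lambda_{\max})$, essentially the full range of the kernel regime. Our reduction draws on two earlier observations: the first and last layers dominate the kernel of such ResNets [12], and independent residual blocks average to a mean ODE [13].

Lewkowycz et al. [14] observed convergence after a loss spike, or *catapult*, for $\eta>2/\Lambda$. They derived the window $(2/\Lambda,4/\Lambda)$ for a two-layer linear network. Rigorous results followed for quadratic models [15] and two-layer homogeneous networks [16]. Our potential adapts the weight-norm argument of Meltzer et al. [16] to a deep, non-homogeneous network.

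Near a manifold of minimizers, oscillating GD drifts down the gradient of the sharpness [17], [18]. MacDonald et al. [19], [20] derive normal forms and local convergence theorems near flat minima, and Lemma 4 uses this type of expansion. To our knowledge, these works do not give global convergence of the square loss, from random initialization, for a deep nonlinear network above $2/\Lambda$.

The effect of warm-up on sharpness is studied in [21]. Our step rule is a variant of the tuner of Roulet et al. [22]. Cyclic schedules can also overcome an outlying eigenvalue [23], but they must keep returning to small steps. In Theorem 2 the step stays large.

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1$ for an all-ones vector. Put $e=\mathbf 1/\sqrt n\in\mathbb R^n$ and $o=\mathbf 1/\sqrt m\in\mathbb R^m$. The failure probability is $\delta\in(0,1)$, and $\ell=\log(mn/\delta)$. Positive constants $c,C$ depend only on $\sigma$ and the bound on the labels, and may change between lines.

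*Assumption 1:* The entries of $\mathbf W^{(h)}(0)$ and $a(0)$ are independent $\mathcal N(0,1)$. Every gain starts at the same value $\alpha_0\in[0,1]$.

This is the normalization of [7] and of the limiting Gram matrices in [1]. The choice $\alpha_0=1$ is the RecipDepth initialization of [1], and $\alpha_0=0$ is zero initialization.

*Assumption 2:* The activation $\sigma$ is analytic and not a polynomial, and its derivatives of orders one to four are bounded. Its even part $(\sigma(z)+\sigma(-z))/2$ is nonnegative, nondecreasing on $[0,\infty)$, and not identically zero.

*Remark 1:* Softplus, sigmoid, GeLU and swish satisfy Assumption 2.

### B. Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, no two of them parallel, and $y_i=O(1)$. Put $u_i(k)=f(x_i,\theta(k))$ and $\mathcal L=\frac12\|y-u\|^2$. GD is the iteration

$$\theta(k+1)=\theta(k)-\eta_k\nabla\mathcal L(\theta(k)).$$

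All parameters share the same step size, and $\eta_k=\eta$ except in Theorem 2. The Gram matrix is $\mathbf G_{ij}(k)=\langle\nabla_\theta u_i(k),\nabla_\theta u_j(k)\rangle$.

## IV. Main Results

### A. Global convergence beyond the stability threshold

*1) Proof sketch:* In a deep network, the main effect of the residual blocks is to shift all hidden units by a common amount, which is determined by the average gain. The output layer multiplies this shift by its own mean. The network thus behaves like a linear model plus one product of two trainable scalars, and this product creates the top eigenvalue.

We construct a potential that divides the product equally between its two factors. This halves the weight of the product in the stability condition. The potential decreases at every step, even when the loss increases.

*2) Detailed Results:* We first describe the shift.

*Definition 1:* Let $\mu=\sqrt{c_\sigma}E\sigma(Z)\in(0,1)$, $v=1-\mu^2$, $\chi(q)=E\sigma(\sqrt qZ)$ and $\psi(p)=\chi(v+p^2)$. Define $\phi$ and $\phi_0$ by

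$$\phi'(t)=\psi(\phi(t)),\qquad\phi(0)=\mu,\qquad\phi_0=\phi(\alpha_0).$$

On $(0,\infty)$ the function $\chi$ is smooth, positive, nondecreasing and at most $C(1+\sqrt q)$. Hence $\phi$ is an increasing bijection of $\mathbb R$.

*Definition 2:* With $z_i=\langle \mathsf w,x_i\rangle$ for $\mathsf w\sim\mathcal N(0,\mathbf I_d)$, let

$$(\mathbf K_c)_{ij}=c_\sigma\mathrm{Cov}(\sigma(z_i),\sigma(z_j))+c_\sigma\langle x_i,x_j\rangle E[\sigma'(z_i)\sigma'(z_j)],\qquad \mathbf K=\mathbf K_c+\phi_0^2\mathbf 1\mathbf 1^\top .$$

Put $\lambda=\lambda_{\min}(\mathbf K_c)$, $\Lambda=\|\mathbf K\|$, $\kappa=n/\lambda$, $\mathbf B=\mathbf K_c/n$ and $b=\|\mathbf B\|$.

*Proposition 1:* Let $\mathbf X=(\langle x_i,x_j\rangle)_{ij}$. Then $\lambda>0$, $\|\mathbf K_c\|\le C\|\mathbf X\|$ and $n\phi_0^2\le\Lambda\le Cn$. For softplus with $\alpha_0=1$, we have $\|\mathbf K_c\|\le0.28\Lambda$.

In particular $1/\kappa\le b\le C$. Now rescale:

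$$\xi=\frac{\theta-\theta(0)}{\sqrt H},\qquad F(\xi)=\frac{u-y}{\sqrt{nH}},\qquad \mathbf J=DF,\qquad\mathbf\Gamma=\mathbf J\mathbf J^\top=\frac{\mathbf G}n .$$

With $\gamma_k=n\eta_k$ and $\gamma=n\eta$, GD becomes $\xi_{k+1}=\xi_k-\gamma_k\mathbf J_k^\top F_k$. Denote the blocks of $\xi$ by $\xi^{(h)}$, $\xi^a$ and $\xi^\alpha$.

*Definition 3:* Let $A=o^\top\xi^a$ and $t=\alpha_0+(H-1)^{-1/2}\sum_h\xi^\alpha_h$. Let $w$ be the component of $\xi$ orthogonal to these two unit directions. The reduced model is

$$\bar F=\phi(t)A\,e+\mathbf Vw,$$

where, with $\mathbf P=\mathbf I-oo^\top$,

$$\sqrt n\,(\mathbf Vw)_i=(\xi^a)^\top\mathbf Px_i^{(1)}(0)+\sqrt{c_\sigma/m}\;a(0)^\top\mathrm{diag}\big(\sigma'(\mathbf W^{(1)}(0)x_i)\big)\xi^{(1)}x_i .$$

*Lemma 1 (Reduction):* Fix $R\ge1$, and let the constants depend also on $R$. Suppose $H\ge C$ and $m\ge\ell^2H^3$, and put

$$\omega=C\ell^{5/2}\big(H^{-1/2}+H^{3/2}m^{-1/2}\big).$$

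With probability at least $1-\delta$, the following hold.

1. The error $\mathcal E=F-\bar F$ satisfies $\|\mathcal E\|,\|D\mathcal E\|,\|D^2\mathcal E\|\le\omega$ on the ball $\|\xi\|\le R$.
2. $\|\mathbf V\mathbf V^\top-\mathbf B\|\le\omega$.
3. $c\delta/\sqrt H\le|e^\top F(0)|\le\|F(0)\|\le C\sqrt{\ell/H}$.

We fix $R$ as a large constant depending on $\sigma$. For $\epsilon\in(0,1)$ and a large constant $C_0$, our size condition is

$$H\ge N,\qquad m\ge NH^3,\qquad N=C_0\,\ell^5\kappa^3/\epsilon^2 .\tag{2}$$

From now on we assume (2) and work on the event of Lemma 1. Then $\kappa^{3/2}\omega\le c\epsilon$, with $c$ as small as we wish, and $\omega\le b$. Abbreviate $\phi=\phi(t)$ and $\psi=\psi(\phi)$. In the coordinates $(A,t,w)$ we have $D\bar F=[\phi e,\ \psi Ae,\ \mathbf V]$. On the ball, therefore,

$$\mathbf\Gamma=\mathbf B+See^\top+O(\omega)\succeq\mathbf B/2,\qquad S=\phi^2+\psi^2A^2 .\tag{3}$$

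In particular $\|\mathbf G(0)\|=(1+O(\omega))\Lambda$.

*Definition 4:* Let $\Psi(q)=\int_0^q\chi(v+r)^{-2}dr$, an increasing bijection of $[0,\infty)$. Put

$$\Phi=\tfrac14A^2+\tfrac14\Psi(\phi^2)+\tfrac12\|w\|^2,\qquad\Sigma=\Psi^{-1}(4\Phi),$$

$$g=\mathbf J\nabla\Phi-F,\qquad\tilde\Phi=\Phi-g^\top\mathbf\Gamma^{-1}F .$$

The function $\Phi$ is a potential for the reduced model, and $\Sigma$ bounds its curvature $S$. The correction in $\tilde\Phi$ cancels the first-order effect of $\mathcal E$, which would otherwise dominate once the loss is small.

The next three lemmas concern GD with a constant step $\gamma$ from any point $\xi_0$ satisfying

$$\Sigma_0\le\phi_0^2,\qquad\gamma\big\|\mathbf B+\tfrac12\Sigma_0ee^\top\big\|\le2-\epsilon .\tag{4}$$

*Lemma 2 (Descent of the potential):* Let $\vartheta=\min\{1,1/\gamma\}$. The iterates stay in the ball, and

$$S_k\le\Sigma_k\le\Sigma_0+\frac{\epsilon\vartheta}4,\qquad\tilde\Phi_{k+1}\le\tilde\Phi_k-\frac{\epsilon\gamma}4\|F_k\|^2,\qquad\sum_k\|F_k\|^2\le\frac{C\vartheta}{\epsilon\gamma}.$$

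*Lemma 3 (Explicit contraction):* Suppose also that $\gamma\|\mathbf B+\Sigma_0ee^\top\|\le2-\epsilon$. If $\gamma\|F_j\|\le c\epsilon$, then for all $k\ge j$,

$$\|F_{k+1}\|\le\big(1-\min\{\eta\lambda/2,\ \epsilon/4\}\big)\|F_k\| .$$

*Lemma 4 (Linear convergence):* Under (4) alone, $\xi_k$ converges and $\limsup_k\|F_k\|^{1/k}<1$.

**Theorem 1 (Constant step size):** Suppose Assumptions 1 and 2 and condition (2) hold. With probability at least $1-\delta$, the following is true simultaneously for all

$$0<\eta\le\frac{4-2\epsilon}{\|\mathbf K+\mathbf K_c\|}.$$

GD converges to a point of zero loss, $\frac\lambda2\mathbf I\preceq\mathbf G(k)\preceq Cn\mathbf I$ for all $k$, and

$$\sum_{k\ge0}\|y-u(k)\|^2\le\frac{CH}{\epsilon\eta},\qquad\limsup_{k\to\infty}\|y-u(k)\|^{1/k}<1 .$$

If moreover $\eta\le(2-\epsilon)/\Lambda$, then

$$\|y-u(k)\|\le\big(1-\min\{\eta\lambda/2,\ \epsilon/4\}\big)^k\|y-u(0)\| .$$

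*Proof:* At $\xi_0=0$ we have $\Sigma_0=\phi_0^2$, so the bound on $\eta$ is exactly (4). Apply (3) and Lemmas 2 and 4. For the last claim, apply Lemma 3 with $j=0$, using $\gamma\|F_0\|\le C\omega$. ∎

*Remark 2:* We have $\|\mathbf K+\mathbf K_c\|\le\Lambda+\|\mathbf K_c\|\le2\Lambda$. For softplus with $\alpha_0=1$ and $\epsilon=0.01$, the range therefore contains $(0,3.1/\Lambda]$ on every dataset. For any admissible activation and inputs with $\|\mathbf X\|=o(n)$, it extends to $(4-2\epsilon-o(1))/\Lambda$.

*Remark 3:* Above $(2-\epsilon)/\Lambda$, the theorem gives linear convergence but no explicit ratio. The quantitative guarantee in that range is the bound on the sum of the losses.

### B. Much larger steps after a warm-up

Given a target step size $\eta$, consider the rule

$$\eta_k=\min\Big\{\eta,\ \frac{2+\epsilon}{e^\top\mathbf G(k)e}\Big\}.\tag{5}$$

Since $e^\top\mathbf Ge=\frac1n\|\nabla_\theta\sum_iu_i\|^2$, it costs one extra backward pass.

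**Theorem 2 (Warm-up):** There are constants $c_1,c_2,C_1>0$ with the following property. Suppose Assumptions 1 and 2 hold, and (2) holds with $\epsilon=c_1/\ell$. With probability at least $1-\delta$, for every target

$$\frac{C_1}n\le\eta\le\frac{c_2\,\delta\,\epsilon^4}{\|\mathbf K_c\|},$$

GD with rule (5) satisfies, for all $k\ge k_0=\lceil C\ell^3\rceil$,

$$\eta_k=\eta,\qquad\|\mathbf G(k)\|\le\frac2\eta,\qquad\|y-u(k)\|\le\sqrt{nH}\Big(1-\frac{\eta\lambda}2\Big)^{k-k_0}.$$

*Remark 4:* By (3), no minimizer in the ball is linearly stable for $\eta>4/\|\mathbf K_c\|$. For fixed $\delta$, the largest target is thus within a factor $O(\ell^4)$ of the best stable step in that region.

### C. Comparison with the kernel regime

Take orthonormal inputs, fixed $\delta$, large $n$, and $H,m$ polynomial in $n$. Then $\mathbf K_c=\lambda\mathbf I$ with $\lambda=\Theta(1)$, while $\Lambda=\Theta(n)$. Table I gives the resulting guarantees.

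TABLE I. Guarantees on orthonormal inputs

| Analysis | Final step size | Steps to reach loss $1/\mathrm{poly}(n)$ |
|---|---|---|
| Zhang et al. [1] | $O(n^{-2})$ | at best $\tilde O(n^2H^2)$ |
| Kernel regime, best constant step | $\Theta(1/n)$ | $\tilde\Theta(n)$ |
| Theorem 2 | $\Theta(1/\log^4n)$ | $O(\log^5n)$ |

## V. Conclusions

The gains of a deep N-F ResNet let GD converge at step sizes for which the linearized network is unstable. A constant step can exceed the threshold by a factor approaching two, and after a warm-up the factor can be almost $n$. Three questions remain open: shallow networks, odd activations, and an explicit ratio throughout the range of Theorem 1.

## Appendix

### A. Proof of Proposition 1

Let $\hat\sigma_r$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then

$$\mathbf K_c=c_\sigma\sum_{r\ge1}(1+r)\hat\sigma_r^2\,\mathbf X^{\circ r},$$

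where $\circ$ denotes the entrywise power. Each term is positive semidefinite, infinitely many $\hat\sigma_r$ are nonzero, and $\mathbf X^{\circ r}\to\mathbf I$. Hence $\lambda>0$. Schur's inequality $\|\mathbf X^{\circ r}\|\le\|\mathbf X\|$ gives $\|\mathbf K_c\|\le(\mathbf K_c)_{11}\|\mathbf X\|$. The bounds on $\Lambda$ follow.

For softplus, $\sigma(z)=z/2+\log2+\log\cosh(z/2)$. The inequality $\log\cosh s\ge s^2/2-s^4/12$ gives $E\sigma(Z)\ge0.8$, so $E\sigma(Z)^2\ge0.25+0.64=0.89$. The Gaussian Poincaré inequality and $|\tanh s|\le|s|$ give $\mathrm{Var}\,\sigma(Z)\le E\sigma'(Z)^2\le5/16$.

Thus $(\mathbf K_c)_{11}\le0.71$, $\mu\ge0.8$ and $\phi(1)\ge\mu+\chi(1)\ge1.6$. Finally, $0.71/1.6^2<0.28$. ∎

### B. Proof of Lemma 1

In this proof $\mathbf W_h$ and $a$ denote initial weights. Fix a training input $x$ and a line $\xi+\tau\dot\xi$ with $\|\xi\|\le R$ and $\|\dot\xi\|\le1$.

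For a quantity $Y(\tau)$, let $[Y]=(Y,Y',Y'')$ at $\tau=0$. Vector norms and Frobenius norms of $[Y]$ refer to the concatenated triple. Its operator norm is the sum of the three operator norms. For part 1 it suffices to prove $\|[\sqrt n\,\mathcal E_i]\|\le\omega$ for every $i$ and every line. Polarization then bounds $D^2\mathcal E$, after adjusting $C$.

Put $\beta_h=\alpha_h/H$, $\bar\beta_h=\|[\beta_h]\|$ and $t_h=\sum_{l=2}^h\beta_l$. Then

$$\sum_h\bar\beta_h^2\le C/H,\qquad\sum_h\bar\beta_h\le C,\qquad\|[t_H-t]\|\le C/H .\tag{6}$$

**Step 1: only the gains move.** Let $\hat x_h$ and $z_h$ be the layers and preactivations of the network with the initial weights and with the gains on the line. Define

$$\mathbf D_h=\mathrm{diag}\,\sigma'(z_h),\qquad\mathbf T_h=\mathbf I+\beta_h\mathbf D_h\mathbf W_h/\sqrt m,$$

$$a_h=(\mathbf T_H\cdots\mathbf T_{h+1})^\top a,\qquad\Delta_h=\hat x_h-\mathbf P\hat x_1-\phi(t_h)o .$$

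We claim that with probability at least $1-\delta/4$, for all training inputs, lines and layers,

$$\|[\Delta_h]\|\le C/\sqrt H,\qquad\|[z_h]\|_\infty+\|[a^\top\hat x_H]\|\le C\sqrt\ell,\tag{7}$$

$$\|[a_h]\|\le C\ell\sqrt m,\qquad\|[a_h]\|_\infty\le C\ell^{3/2}\sqrt H,\qquad\|[a_1-a]\|\le C\ell^2\sqrt{m/H}.\tag{8}$$

Standard Gaussian and Bernstein bounds give an event of probability at least $1-\delta/8$, not depending on the line, on which for all inputs and $h\ge2$:

- $\|\mathbf W_h\|,\|a\|\le3\sqrt m$;
- $|o^\top\hat x_1-\mu|+\big|\|\mathbf P\hat x_1\|^2-v\big|\le C\sqrt{\ell/m}$;
- all entries of $z_1$, $\mathbf W_h\mathbf P\hat x_1$, $\mathbf W_ho$, $a^\top\mathbf P\hat x_1$ and $a^\top o$ are $O(\sqrt\ell)$.

The quantities in (7) and (8) depend on the line only through $(\beta,\beta')\in\mathbb R^{2H-2}$. On this event they are $m^C$-Lipschitz in $(\beta,\beta')$. Indeed, each $\beta$-derivative of $\hat x_h$ or $a_h$ of order at most three solves a linear recursion with matrices $\mathbf T_h$ or $\mathbf T_h^\top$. Products of these matrices are bounded by (6), and the forcing is polynomially bounded in $m$ and the derivatives already controlled.

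It therefore suffices to treat a net of $\exp(CH\ell)$ lines. Fix one, and let $D=C'H\ell$ with $C'$ large enough for the union bound. Our assumptions give $D/\sqrt m\le C'/\sqrt H\le1$. Each estimate below fails with probability at most $Ce^{-D}$.

*Proof of (7).* Condition on $\mathbf W_1,\dots,\mathbf W_{h-1}$. Suppose the first-layer bounds hold and $\|[\Delta_{h-1}]\|\le c$, so that $\|[\hat x_{h-1}]\|\le C$ and $\|\hat x_{h-1}\|^2\ge v/2$. Write

$$\sigma(z_h)/\sqrt m=\chi(\|\hat x_{h-1}\|^2)\,o+\zeta_h .$$

The $m$ coordinates of $[z_h]$ are independent Gaussian triples with bounded covariance. Those of $\sqrt m[\zeta_h]$ are independent, centered, and bounded by $C(1+\|[z_{h,j}]\|^2)$, hence subexponential.

Gaussian concentration gives $\|[z_h]\|_4\le C(m^{1/4}+\sqrt D)$, so $\|[\zeta_h]\|\le C$. Bernstein's inequality gives

$$|\langle[\Delta_{h-1}],[\beta_h\zeta_h]\rangle|\le C\bar\beta_h\|[\Delta_{h-1}]\|\,D/\sqrt m .$$

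Now $\Delta_h=\Delta_{h-1}+\beta_h\zeta_h+r_ho$, where $r_h=\beta_h\chi(\|\hat x_{h-1}\|^2)-\phi(t_h)+\phi(t_{h-1})$. The ODE for $\phi$ and Taylor's formula give

$$\|[r_h]\|\le C\bar\beta_h\big(\|[\Delta_{h-1}]\|+\sqrt{\ell/m}+\bar\beta_h\big).$$

Expanding the square, we obtain

$$\|[\Delta_h]\|^2\le(1+C\bar\beta_h)\|[\Delta_{h-1}]\|^2+C\bar\beta_h/H+C\bar\beta_h^2 .$$

By (6) and induction, $\|[\Delta_h]\|^2\le C/H$. This also preserves the supposition.

Next, $z_h=\mathbf W_h\mathbf P\hat x_1+\phi(t_{h-1})\mathbf W_ho+\mathbf W_h\Delta_{h-1}$. The entries of $[\mathbf W_h\Delta_{h-1}]$ are conditionally Gaussian with variance $O(1/H)$, so they are $O(\sqrt{D/H})=O(\sqrt\ell)$. The same argument applies to $a^\top\hat x_H$.

*Proof of (8).* By (7), $\|\mathbf T_h'\|\le C\bar\beta_h\sqrt\ell$ and $\|\mathbf T_h''\|\le C\bar\beta_h\ell$. Every product $\mathbf M$ of consecutive $\mathbf T_h$ therefore has $\|[\mathbf M]\|\le C\ell$. Since $a$ is Gaussian and independent of these products, the first two bounds follow.

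Let $\mathbf M_h=\mathbf T_h\cdots\mathbf T_2$ and $\mathbf Y_h=\mathbf M_h-\mathbf I$. The increment $\mathbf U_h=\mathbf Y_h-\mathbf Y_{h-1}=\beta_h\mathbf D_h\mathbf W_h\mathbf M_{h-1}/\sqrt m$ satisfies $\|[\mathbf U_h]\|_F\le C\ell^2\bar\beta_h\sqrt m$.

The inner product $\langle[\mathbf Y_{h-1}],[\mathbf U_h]\rangle$ is a sum of boundedly many expressions

$$m^{-1/2}\sum_{j=1}^m k_j\langle(\mathbf W_h)_j,p_j\rangle .$$

Here $(\mathbf W_h)_j$ is the $j$-th row, $|k_j|\le C\ell\bar\beta_h$, and the vectors $p_j$ depend only on earlier layers and have norm at most $C\ell^2$. By Gaussian concentration, $\sum_j|\langle(\mathbf W_h)_j,p_j\rangle|\le C\ell^2m$. Summing over $h$ gives

$$\|[\mathbf Y_H]\|_F^2\le C\ell^3\sqrt m+C\ell^4m/H\le C\ell^4m/H .$$

Concentration in $a$ gives $\|[\mathbf Y_H^\top a]\|\le\|[\mathbf Y_H]\|_F+C\ell\sqrt D$. This is the third bound.

**Step 2: all parameters move.** Let $x^{(h)}$ and $z_h+d_h$ be the layers and preactivations of the full network on the line. Put

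$$p_h=\sqrt m\,(x^{(h)}-\hat x_h),\qquad s_h=\sigma(z_h+d_h)-\sigma(z_h).$$

Then $d_1=\sqrt H\xi^{(1)}x$ and $p_1=\sqrt{c_\sigma}s_1$. For $h\ge2$,

$$d_h=(\mathbf W_h+\sqrt H\xi^{(h)})p_{h-1}/\sqrt m+\sqrt H\xi^{(h)}\hat x_{h-1},\qquad p_h=p_{h-1}+\beta_hs_h .$$

By (7) and the chain rule,

$$\|s_h\|\le C\|d_h\|,\qquad\|s_h'\|\le C(\|d_h'\|+\sqrt\ell\|d_h\|),$$

$$\|s_h''\|\le C(\|d_h''\|+\|d_h'\|^2+\sqrt\ell\|d_h'\|+\ell\|d_h\|).$$

Apply the discrete Grönwall inequality to each order in turn. It bounds $p_h$ and $d_h$ by $C\sqrt H$, their first derivatives by $C\sqrt{\ell H}$, and their second derivatives by $C\ell H$. In particular $\|[x^{(h)}-\hat x_h]\|\le C/\sqrt H$.

Let $\rho(z,d)=\sigma(z+d)-\sigma(z)-\sigma'(z)d$ and $\rho_h=\rho(z_h,d_h)$. The scalar function $\rho$ satisfies

$$|\rho|,|\partial_z\rho|,|\partial_z^2\rho|\le Cd^2,\qquad|\partial_d\rho|,|\partial_z\partial_d\rho|\le C|d|,\qquad|\partial_d^2\rho|\le C .$$

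The chain rule and Cauchy–Schwarz therefore give $\|[\rho_h]\|_1\le C\ell H^{3/2}$.

The recursion can be rewritten as $p_h=\mathbf T_hp_{h-1}+\beta_h(\sqrt H\mathbf D_h\xi^{(h)}x^{(h-1)}+\rho_h)$. Unrolling it gives the exact identity

$$
\begin{aligned}
\frac{f}{\sqrt H}={}&(\xi^a)^\top x^{(H)}+\frac{a^\top\hat x_H}{\sqrt H}+\sqrt{\frac{c_\sigma}m}\,a_1^\top\mathbf D_1\xi^{(1)}x\\
&+\sum_{h\ge2}\frac{\beta_h\,a_h^\top\mathbf D_h\xi^{(h)}x^{(h-1)}}{\sqrt m}+\frac{\sqrt{c_\sigma}\,a_1^\top\rho_1+\sum_{h\ge2}\beta_ha_h^\top\rho_h}{\sqrt{mH}} .
\end{aligned}
$$

We estimate the five terms, each with its first two derivatives, by (6)–(8).

1. The first is $(\xi^a)^\top\mathbf P\hat x_1+\phi(t)A+O(H^{-1/2})$.
2. The second is $O(\sqrt{\ell/H})$, and so is $y_i/\sqrt H$.
3. In the third, replacing $a_1$ by $a$ costs $O(\ell^2/\sqrt H)$.
4. The fourth is at most $C\ell^2\sum_h\bar\beta_h\|[\xi^{(h)}]\|_F\le C\ell^2/\sqrt H$.
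5. The fifth is $O(\ell^{5/2}H^{3/2}/\sqrt m)$, by pairing $\|[a_h]\|_\infty$ with $\|[\rho_h]\|_1$.

The main terms add up to $\sqrt n\,\bar F_i$. This proves part 1.

**Step 3: parts 2 and 3.** Each entry of $n\mathbf V\mathbf V^\top$ is the empirical version, over $m$ independent neurons, of the corresponding entry of $\mathbf K_c$. By Bernstein's inequality, all entrywise errors are $O(\sqrt{\ell/m})$ with probability at least $1-\delta/4$. This gives part 2.

The upper bound in part 3 follows from (7). For the lower bound, let $\bar x$ and $\bar y$ be the averages of the $x_i^{(H)}(0)$ and of the $y_i$. Then $\sqrt H\,e^\top F(0)=a^\top\bar x-\bar y$, and (7) gives $\|\bar x\|\ge o^\top\bar x\ge\mu/2$. Since $a$ is independent of $\bar x$, the event that $\|\bar x\|\ge\mu/2$ and $|a^\top\bar x-\bar y|\le\mu\delta/4$ has probability at most $\delta/2$. ∎

### C. Proof of Lemma 2

We first record three properties of the potential. We have $\partial_t\Phi=\phi/(2\psi)$, and

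$$\partial_t^2\Phi=\tfrac12\big(1-\phi\,\psi'(\phi)/\psi\big)\le\tfrac12,$$

because $\psi$ is nondecreasing in $|\phi|$. With $\mathbf Q=\mathrm{diag}(\frac12,\frac12,\mathbf I)$, it follows that

$$D\bar F\,\nabla\Phi=\bar F,\qquad\nabla^2\Phi\preceq\mathbf Q,\qquad\mathbf J\mathbf Q\mathbf J^\top=\mathbf B+\tfrac12See^\top+O(\omega).\tag{9}$$

Next, $\Psi(\Sigma)-\Psi(\phi^2)=A^2+2\|w\|^2$. Since $\chi$ is nondecreasing,

$$S\le\Sigma\le\phi^2+\chi(v+\Sigma)^2\big(A^2+2\|w\|^2\big).\tag{10}$$

Finally, (9) gives $g=D\mathcal E\,\nabla\Phi-\mathcal E$, so $\|g\|,\|Dg\|\le C\omega$ on the ball. By (3), $\|\mathbf\Gamma^{-1}\|\le2\kappa$ and $\|\mathbf\Gamma^{-1}\mathbf J\|\le\sqrt{2\kappa}$. Also $\|D\mathbf J\|\le C$. Hence $r=\mathbf\Gamma^{-1}g$ satisfies

$$\|r\|\le C\kappa\omega,\qquad\|Dr\|\le C\kappa^{3/2}\omega .\tag{11}$$

We now argue by induction. Suppose the bound on $\Sigma$ holds up to time $k$, and put $\Delta=\xi_{k+1}-\xi_k$. Condition (4) gives $\gamma b\le2$, $\gamma\le2\kappa$ and $\gamma\Sigma_k\le5$. Since $\phi^2+A^2+\|w\|^2\le C\Sigma$ and $\omega\le b$,

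$$\|F_k\|\le C(\Sigma_k+b)\le C\vartheta,\qquad\gamma\|\mathbf J_k\|^2\le C,\qquad\|\Delta\|^2\le C\gamma\|F_k\|^2\le C .$$

These constants do not depend on $R$, and the set $\{\Sigma\le\phi_0^2+1\}$ is bounded. For $R$ large, the step therefore stays inside the ball. Taylor's formula then gives $\|F_{k+1}\|\le C\|F_k\|$.

By (9) and (11),

$$\Phi_{k+1}-\Phi_k\le-\gamma\|F_k\|^2-\gamma g_k^\top F_k+\frac{\gamma^2}2F_k^\top\mathbf J_k\mathbf Q\mathbf J_k^\top F_k,$$

$$r_{k+1}^\top F_{k+1}-r_k^\top F_k=-\gamma g_k^\top F_k+O\big(\kappa^{3/2}\omega\,\gamma\|F_k\|^2\big).$$

Subtracting cancels the terms $\gamma g_k^\top F_k$. Moreover, $\gamma\|\mathbf J_k\mathbf Q\mathbf J_k^\top\|\le2-7\epsilon/8+C\kappa\omega$ by (4), (9) and (10). Since $\kappa^{3/2}\omega\le c\epsilon$, the descent inequality follows.

Thus $\tilde\Phi_{k+1}\le\tilde\Phi_0$, and so $\Phi_{k+1}\le\Phi_0+C\kappa\omega\vartheta$. As $\Psi^{-1}$ is locally Lipschitz, $\Sigma_{k+1}\le\Sigma_0+\epsilon\vartheta/4$. This closes the induction. Summing the descent inequality and using $|\tilde\Phi_k|\le C\vartheta$ gives the last claim. ∎

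### D. Proof of Lemma 3

Suppose $\gamma\|F_k\|\le c\epsilon$. Let $\hat{\mathbf J}$ be the average of $\mathbf J$ over the segment from $\xi_k$ to $\xi_{k+1}$, so that $F_{k+1}=(\mathbf I-\gamma\hat{\mathbf J}\mathbf J_k^\top)F_k$.

Along this segment, $(A,t)$ moves by at most $\gamma(\sqrt{S_k}+\omega)\|F_k\|$. The vector $(\phi,\psi A)$ is Lipschitz in $(A,t)$ and has norm $\sqrt{S_k}$ at $\xi_k$. Hence

$$\hat{\mathbf J}\mathbf J_k^\top=\mathbf B+\hat See^\top+O(\omega),\qquad\hat S=S_k\big(1+O(\gamma\|F_k\|)\big)\ge0 .$$

By Lemma 2, the eigenvalues of $\gamma(\mathbf B+\hat See^\top)$ lie in $[\eta\lambda,\,2-\epsilon/2]$. The error $C\gamma\omega$ is at most $\frac12\min\{\eta\lambda,\epsilon/2\}$. This proves the contraction at step $k$, which in turn preserves the supposition. ∎

### E. Proof of Lemma 4

In this proof, constants may depend on the network and the trajectory. The increments of $\xi_k-\mathbf J_k^\top\mathbf\Gamma_k^{-1}F_k$ are $O(\|F_k\|^2)$, hence summable by Lemma 2. So $\xi_k\to\xi_\infty$ with $F(\xi_\infty)=0$. If $\gamma\|\mathbf\Gamma(\xi_\infty)\|<2$, the claim follows from $F_{k+1}=(\mathbf I-\gamma\mathbf\Gamma(\xi_\infty)+o(1))F_k$.

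Assume then that $\gamma\|\mathbf\Gamma(\xi_\infty)\|\ge2$. Near $\xi_\infty$, the set $\mathcal M=\{F=0\}$ is a smooth manifold. On it, the Hessian of $L=\frac12\|F\|^2$ is $\mathbf J^\top\mathbf J$.

By (3), (4) and interlacing, all eigenvalues of $\gamma\mathbf\Gamma$ except the largest lie in $[\eta\lambda/2,\,2-\epsilon/2]$. For $\pi\in\mathcal M$ near $\xi_\infty$, the largest eigenvalue $2+\tau(\pi)$ of $\gamma\nabla^2L(\pi)$ is therefore simple. It has a smooth unit eigenvector $p(\pi)$.

Let $\pi_k$ be the point of $\mathcal M$ nearest to $\xi_k$, and put $\tau_k=\tau(\pi_k)$ and $p_k=p(\pi_k)$. Decompose the normal vector $\nu_k=\xi_k-\pi_k$ orthogonally as $s_kp_k+\nu_k^\perp$. Note that $\|\nu_k\|\asymp\|F_k\|$.

Let $\mathbf P_k$ project onto the tangent space at $\pi_k$. The nearest-point map is constant on normal fibers, and its derivative is $\mathbf P_k+O(\|\nu_k\|)$ at the points involved. Expanding $\nabla L$ about $\pi_k$ gives, for some $\rho<1$,

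$$
\begin{aligned}
\pi_{k+1}&=\pi_k-\tfrac\gamma2\mathbf P_k\nabla^3L(\pi_k)[\nu_k,\nu_k]+O(\|\nu_k\|^3),\\
s_{k+1}&=-(1+\tau_k)s_k-\tfrac\gamma2\nabla^3L(\pi_k)[\nu_k,\nu_k,p_k]+O(\|\nu_k\|^3),\\
\|\nu_{k+1}^\perp\|&\le\rho\|\nu_k^\perp\|+O(\|\nu_k\|^2).
\end{aligned}\tag{12}
$$

If $|s_k|\le\|\nu_k^\perp\|$ for all large $k$, the third line gives linear convergence. We show that the alternative is impossible.

Once $|s_k|>\|\nu_k^\perp\|$ at a large $k$, this inequality persists by (12), because $\tau(\xi_\infty)\ge0$. Then $|s_{k+1}/s_k|\to1+\tau(\xi_\infty)$, and $s_k\to0$ forces $\tau(\xi_\infty)=0$. Dividing the third line by $s_{k+1}^2$ shows that $\nu_k^\perp=O(s_k^2)$. The tail $T_k=\sum_{j\ge k}s_j^2$ is finite, and $s_k^2=o(T_k)$ because $|s_{k+1}/s_k|\to1$.

Let $\zeta$ be the gradient of $\tau$ along $\mathcal M$ at $\xi_\infty$. It is the tangential part of $\gamma\nabla^3L[p,p]$. Summing the first line of (12) gives

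$$\pi_k-\xi_\infty=\tfrac12T_k(\zeta+o(1)),\qquad\tau_k=\tfrac12T_k(\|\zeta\|^2+o(1)).$$

On $\mathcal M$ we have $\mathbf J\nabla\tilde\Phi=g-g=0$, so $\tilde\Phi(\xi_k)=\tilde\Phi(\pi_k)+O(s_k^2)$. Lemma 2 now gives

$$cT_k\le\tilde\Phi(\xi_k)-\tilde\Phi(\xi_\infty)=O(\|\pi_k-\xi_\infty\|+s_k^2).$$

Therefore $\zeta\ne0$.

The second line of (12) reads $s_{k+1}/s_k=-(1+\tau_k+\varphi(\pi_k)s_k+O(s_k^2))$ for a smooth function $\varphi$. Multiply two consecutive ratios, and use $s_k+s_{k+1}=O(|\tau_ks_k|+s_k^2)$. For all large $k$ we get

$$s_{k+2}/s_k=1+(\|\zeta\|^2+o(1))T_k>1 .$$

This contradicts $s_k\to0$. ∎

### F. Proof of Theorem 2

We choose $c_1$ small, then $c_2$ small and $C_1$ large. Until the last paragraph, $c$ and $C$ do not depend on these choices. Put $Q=\sqrt\ell/\delta$. The assumptions give

$$\gamma\ge C_1,\qquad\gamma\omega\le\gamma b\le c_2\epsilon^4,\qquad\gamma bQ\le c_2\epsilon^3,\qquad\log\gamma\le\log\kappa\le\ell .\tag{13}$$

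Let $s_k=e^\top F_k$, $\hat A_k=A_k+s_0/\phi_0$ and $z_k=F_k-\phi_k\hat A_ke$. Then $\hat A_k=A_k+O(\omega)$, $e^\top z_0=0$ and $\|z_0\|\le\|F_0\|\le\omega$. Define

$$q_k=|\hat A_k|/\phi_k,\qquad P_k=\phi_k|\hat A_k|,\qquad X_k=\gamma_k\phi_k^2,\qquad Y_k=X_k\psi_k^2q_k^2 .$$

Let $T$ be the first index with $\gamma_T=\gamma$, and put $T'=\min\{T,\lceil3\ell/\epsilon\rceil\}$. For large $C_1$ we have $T\ge1$. While the iterates are in the ball, (3) and (5) give

$$X_k+Y_k\le2+\epsilon+O(\epsilon^2),\quad\text{with equality for }k<T.\tag{14}$$

**Step 1: the warm-up.** We prove by induction that, for $k\le T'$ and a constant $C_2$,

$$
\begin{gathered}
0<\phi_k\le2\phi_0,\qquad0<q_k^2\le\sqrt{c_1},\qquad\tfrac32\le X_k\le3,\\
\|F_0\|\le C_2QP_k,\qquad\|z_k-z_0\|\le\epsilon^2P_k,\qquad\gamma\|w_k\|^2\le\epsilon^2 .
\end{gathered}\tag{15}
$$

At $k=0$ this follows from Lemma 1 and (14).

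Suppose (15) holds up to $k$. Then $\|F_k\|\le2P_k+\|F_0\|$ and $\gamma_kP_k\le3q_k$. So the next step has length at most one and stays in the ball. Also $s_k=\phi_k\hat A_k(1+O(\epsilon^2))$, and $\gamma_k\omega\|F_k\|\le\epsilon^2P_k$ by (13).

Up to errors $O(\gamma_k\omega\|F_k\|)$, the increments of $\hat A$ and $t$ are $-\gamma_k\phi_ks_k$ and $-\gamma_k\psi_k\hat A_ks_k$. Consequently,

$$\hat A_{k+1}=\hat A_k\big(1-X_k+O(\epsilon^2)\big),\qquad\phi_{k+1}=\phi_k\big(1-Y_k+O(\phi_kY_k^2+\epsilon^2)\big).\tag{16}$$

Let $l=k+1\le T'$. For $j<l$ we have $Y_j\asymp q_j^2\le\sqrt{c_1}$, and $l\epsilon^2\le4c_1$. Telescoping (16) gives $\sum_{j<l}\phi_jY_j\le C$. Hence $\sum_{j<l}(\phi_jY_j^2+\epsilon^2)\le C\sqrt{c_1}$, and $0<\phi_l\le2\phi_0$. By (14) and (16),

$$\frac{q_{j+1}}{q_j}=\Big(1+\frac\epsilon{1-Y_j}\Big)\big(1+O(\phi_jY_j^2+\epsilon^2)\big).$$

Multiplying these ratios gives, for $j\le l$,

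$$\tfrac12(1+\epsilon)^{l-j}\le q_l/q_j\le2(1+2\epsilon)^{l-j}.\tag{17}$$

It follows that $cq_l^2/\epsilon-C\le\sum_{j<l}Y_j\le Cq_l^2/\epsilon$. For the lower bound, sum the last $\lfloor1/\epsilon\rfloor$ terms if $l\ge1/\epsilon$, and use $q_l\le Cq_0\le C\omega$ otherwise. With (16), this yields

$$c\,q_l^2/\epsilon-C\le\log(1/\phi_l)\le C\,q_l^2/\epsilon+C .\tag{18}$$

We now check the rest of (15) at $l$. Since $X_k\ge1.9$ by (14), we have $\gamma\phi_l^2\ge3/2$. Thus $\log(1/\phi_l)\le\ell$, and (18) gives $q_l^2\le C\epsilon\ell=Cc_1\le\sqrt{c_1}$. The bounds on $X_l$ follow from (14), together with $\gamma\phi_l^2\ge3/2$ when $l=T$.

If $q_l^2\le\epsilon$, then $\phi_l\ge c$ by (18). In that case $P_l=\phi_l^2q_l\ge cP_0\ge c\|F_0\|/Q$ by (17) and Lemma 1, and this fixes $C_2$. Otherwise $P_l\ge\sqrt\epsilon/\gamma\ge\omega\ge\|F_0\|$.

Finally, $z=\mathbf Vw+\mathcal E-(s_0/\phi_0)\phi e$ and $\|\mathbf V\|^2\le2b$. Therefore

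$$\|w_{j+1}-w_j\|\le C\sqrt b\,\gamma_j\|F_j\|,\qquad\|z_{j+1}-z_j\|\le Cb\,\gamma_j\|F_j\| .$$

By (15) and (17), the sum $\sum_{j<l}\gamma_j\|F_j\|$ is at most $CQq_l/\epsilon\le CQ\gamma P_l/\epsilon$. It is also at most $Cq_l/\epsilon+l\gamma\omega\le C/\epsilon$. With (13), these two bounds give the last two claims of (15). The induction is complete.

Lemma 1 gives $q_0\ge c\exp(-\ell)$. If $T'=\lceil3\ell/\epsilon\rceil$, then (17) would force $q_{T'}>1$, contradicting (15). Hence $T=T'\le C\ell/\epsilon$.

**Step 2: entering the stable region.** We have $\phi_T^2\le3/C_1$. For $C_1$ large, (18) gives $Y_T\ge10\epsilon$. The updates (16) also hold at $k=T$, and together with (14) they give

$$\gamma\phi_{T+1}^2\le X_T-2.7Y_T,\qquad|\hat A_{T+1}|\le|\hat A_T| .$$

As above, $\gamma\|w_{T+1}\|^2=O(\epsilon^2)$. Thus $\Sigma_{T+1}=O(1/C_1)$, and so $\chi(v+\Sigma_{T+1})^2\le1.1\psi_T^2$. By (10) and (14),

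$$\gamma\Sigma_{T+1}\le X_T-1.6Y_T+O(\epsilon^2)\le2-2\epsilon .$$

Since $\gamma b\le\epsilon$, we obtain $\gamma\|\mathbf B+\Sigma_{T+1}ee^\top\|\le2-\epsilon$. Also $\Sigma_{T+1}\le\phi_0^2$.

**Step 3: convergence.** Lemmas 2 and 3 now apply to GD with constant step $\gamma$ started from $\xi_{T+1}$. Along this trajectory, (3) and Lemma 2 give $\gamma\|\mathbf\Gamma_k\|\le2$. Rule (5) therefore keeps selecting $\eta$, and the two trajectories coincide.

Lemma 2 also gives $\sum_{k>T}(\gamma\|F_k\|)^2\le C/\epsilon$. So some index $j$ with $T<j\le T+C/\epsilon^3=O(\ell^3)$ satisfies $\gamma\|F_j\|\le c\epsilon$, and in particular $\|F_j\|\le1$. Since $\eta\lambda\le\gamma b\le\epsilon/2$, Lemma 3 gives contraction by $1-\eta\lambda/2$ at every later step. Multiplying by $\sqrt{nH}$ completes the proof. ∎
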